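# HAPLOFREQ under Random Stratification - The Threshold Is Θ((3/2)^m) Subpopulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Halperin and Hazan introduced a semidefinite relaxation of the likelihood of unphased genotypes, and showed that it estimates haplotype frequencies consistently under Hardy-Weinberg equilibrium. We study how far this guarantee extends when the population is a mixture of $r$ unlabeled subpopulations, each in equilibrium, typed at $m$ SNPs. Suppose that the frequencies in each subpopulation are proportional to independent uniform random weights. We show that the unchanged relaxation is consistent with high probability when $r\le c\,(3/2)^m$, where $c>0$ is an absolute constant.

This is optimal up to the constant. Once $r\ge(1+o(1))(3/2)^m$, every estimator is inconsistent for almost every population. Some assumption on the subpopulations is needed already for $r=2$. The exact Hardy-Weinberg likelihood, which the relaxation was designed to approximate, is inconsistent for almost every population with $r\ge2$ and $m\ge2$.

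The main step shows that a sum of squares of up to $c\,(3/2)^m$ random multilinear polynomials in $m$ variables has, with high probability, a unique positive semidefinite Gram matrix. Logarithmic losses are avoided by a new bound on a genus expansion.

## 1 Introduction

A genotype lists the two alleles that an individual carries at each SNP, without saying how they are split between the two chromosomes. Over $m$ SNPs there are about $4^m/2$ pairs of haplotypes and only $3^m$ genotypes. Haplotype frequencies therefore cannot be recovered without an assumption on how haplotypes are paired. The usual assumption is Hardy-Weinberg equilibrium, under which the matrix of pair probabilities is $pp^T$ for a distribution $p$. It underlies the EM algorithm of Excoffier and Slatkin [7].

The resulting log-likelihood is not concave. In HAPLOFREQ, Halperin and Hazan [10] replace $pp^T$ by an arbitrary positive semidefinite (PSD) matrix of probabilities. This gives a convex program, and they show that under equilibrium its solution still converges to the truth [10, Lemma 5].

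Sampled populations are often stratified, and are then out of equilibrium. The effect of departures from equilibrium on EM has been studied in [8, 1]. Identifiability theorems for latent class models such as [2] take the loci to be independent within each class, which excludes the linkage that haplotypes describe. We know of no consistency result for the relaxed likelihood with more than one subpopulation.

The pair matrix of a stratified population is PSD, so it is feasible for the relaxation. We ask when the relaxation finds it, and answer this up to a constant factor for random subpopulations. The relaxation succeeds for up to $c\,(3/2)^m$ of them, without being told their number or proportions (Theorem 1). Beyond $(1+o(1))(3/2)^m$ no method succeeds, even if it is told both (Theorem 3). The relaxation thus has a statistical advantage over the exact likelihood, which fails for almost every mixture of two subpopulations (Claim 2). These results concern the limit of many samples from a fixed population. We do not bound the sample size or optimize $c$.

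In algebraic terms we ask when a sum of squares has a single PSD Gram matrix; see [6] for background. Laplagne and Valdettaro [11] give examples in small dimensions. The closest general work is that of Taveira Blomenhofer [16]. He uses common real zeros to treat sums with fewer squares than variables, and gives numerical evidence of uniqueness for many more random trace-free quadratics. In our setting, generic polynomials have no common zero once $r>m$, whereas we need $r$ exponential in $m$.

We use a least squares dual certificate, as in the work of Candès and Recht [4] on matrix completion. There, and in Gross's work on Pauli measurements [9], the measurements are random. Ours are fixed, and they fail to distinguish some PSD matrices of rank two. We control the certificate through its symmetries and its Lipschitz dependence on the population, using inequalities of Pisier [14] and of Bandeira, Lucca, Nizić-Nikolac and van Handel [3]. For one operator these inequalities lose a power of $m$. We remove the loss by a genus expansion followed by polynomial interpolation. The interpolation step is in the spirit of the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [5].

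## 2 Estimating Haplotype Frequencies in a Stratified Population

We begin with notation. Put
$$N=2^m,\qquad R=(3/2)^m,\qquad \kappa=(3/4)^m=R/N.$$
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\bullet$ for the Frobenius inner product. Lipschitz constants, and norms of linear maps between matrix spaces, refer to the Frobenius norm. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants, which may change from line to line.

A haplotype is a string $h\in\{0,1\}^m$. We code the genotype of a pair $h,h'$ as $h+h'\in\{0,1,2\}^m$. The compatibility matrix $A^g$ has $A^g_{hh'}=1$ if $h+h'=g$, and is zero elsewhere. For a genotype with missing sites, it is the sum of the matrices of all completions.

**Definition 1 (Relaxed Frequency Estimation [10]).**
**Input:** *Genotypes $g_1,\dots,g_n$.*
**Goal:** *Maximize $\prod_i A^{g_i}\bullet Q$ over the set $\mathcal Q$ of $N\times N$ PSD matrices with nonnegative entries that sum to one.*

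We take the row sums $Q\mathbf 1$ of the solution as the estimated haplotype frequencies.

A *stratified population* consists of haplotype distributions $p_1,\dots,p_r$ and positive proportions $w_1,\dots,w_r$ that sum to one. An individual belongs to subpopulation $a$ with probability $w_a$, and then carries two independent haplotypes drawn from $p_a$. The pair matrix is
$$Q=\sum_a w_a\,p_ap_a^T\in\mathcal Q.$$
Genotype $g$ has probability $A^g\bullet Q$, and the haplotype frequencies are $Q\mathbf 1=\sum_a w_ap_a$.

Let $\mathcal L$ be the span of the matrices $A^g$. It is the $m$-th tensor power of the space of symmetric $2\times2$ matrices. It has dimension $3^m$ and contains $I$ and $\mathbf 1\mathbf 1^T$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{N\times N}$ onto $\mathcal L$. Knowing the genotype distribution is the same as knowing $\Pi(Q)$.

**Definition 2.** *A PSD matrix $Q$ is **rigid** if no other PSD matrix $Q'$ has $\Pi(Q')=\Pi(Q)$.*

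Identify a vector $u$ with the multilinear polynomial $u(z)=\sum_h u_hz^h$. If $Q=\sum_a u_au_a^T$, then $\sum_g(A^g\bullet Q)z^g=\sum_a u_a(z)^2$. So $Q$ is rigid exactly when this sum of squares has a unique PSD Gram matrix.

### 2.1 Consistency of the Relaxed Likelihood

**Lemma 1.** *Suppose that genotypes are sampled independently from a population whose pair matrix $Q$ is rigid. Then almost surely every sequence $Q_n$ of solutions to Relaxed Frequency Estimation converges to $Q$. This also holds with missing data, if the sets of missing sites are i.i.d., independent of the genotypes, and empty with positive probability.*

**Proof:** Let $\mu_Q$ be the law of one observation, and let $f_n$ be the empirical law. Optimality gives $\mathrm{KL}(f_n\|\mu_{Q_n})\le \mathrm{KL}(f_n\|\mu_Q)$, and the right side tends to zero almost surely. By Pinsker's inequality, $\mu_{Q_n}\to\mu_Q$. Every limit point of $Q_n$ therefore gives each complete genotype the same probability as $Q$ does, and so equals $Q$. The lemma follows because $\mathcal Q$ is compact. □

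**Definition 3 (Random subpopulations).** *Let $\xi=\psi(\gamma)$, where $\gamma$ is a standard Gaussian and $\psi:\mathbb R\to(0,\infty)$ is Lipschitz and not constant. Put $\beta=\mathrm{Lip}(\psi)/\sqrt{\mathrm{Var}\,\xi}\ge1$. Let $p_0$ be any product distribution on $\{0,1\}^m$ with full support. Draw independent copies $\xi_{ha}$ of $\xi$, and let $p_a(h)$ be proportional to $p_0(h)\,\xi_{ha}$.*

For example, the normal distribution function $\psi=\Phi$ gives weights that are uniform on $(0,1)$, with $\beta<2$.

**Theorem 1 (Main).** *There is an absolute constant $c>0$ such that the following holds for all large $m$. Draw $p_1,\dots,p_r$ as in Definition 3, with $\beta\le m^{2/3}$ and*
$$r\le c\,\beta^{-8}(3/2)^m.$$
*With probability at least $1-2^{-m}$, every PSD matrix whose range lies in the span of $p_1,\dots,p_r$ is rigid. On this event the relaxed likelihood consistently estimates the pair matrix and the haplotype frequencies, for every choice of proportions.*

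**Corollary 1.** *If the $p_a$ are independent and uniform on the simplex, the same conclusion holds with probability at least $1-2^{1-m}$ for $r\le c'm^{-4}(3/2)^m$, where $c'>0$ is absolute and $m$ is large.*

**Proof:** Take $p_0$ uniform and $\xi$ exponential, so that $\psi(x)=-\log(1-\Phi(x))$ and $0\le\psi'(x)\le1+\max(x,0)$. Replacing $\psi(x)$ by $\psi(\min(x,3\sqrt m))$ gives $\beta=O(\sqrt m)$. The probability that this changes any weight is at most $3^me^{-9m/2}\le2^{-m}$. □

### 2.2 Reduction to Centered Matrices

We derive Theorem 1 from the following statement, which is proved in Sections 3 and 4.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds for all large $m$. Let $U$ be an $N\times r$ matrix with i.i.d. symmetrically distributed entries of variance $1/N$. Suppose that each entry is a $(\beta/\sqrt N)$-Lipschitz function of its own standard Gaussian vector, where $1\le\beta\le m^{3/4}$, and that $r\le c_0\beta^{-8}R$. Then with probability at least $1-8^{-m}$, the matrix $U$ has rank $r$ and every PSD matrix with range in $\mathrm{range}(U)$ is rigid.*

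**Proof:** [Theorem 1] The matrix $D=\mathrm{diag}(p_0)$ is a tensor product of invertible $2\times2$ matrices, so $D\mathcal LD=\mathcal L$. Hence $Q\mapsto DQD$ preserves rigidity, and we may take $p_0$ uniform. Scale $\xi$ to have variance one, and let $\Xi=(\xi_{ha})$.

Let $\partial_i:\mathbb R^N\to\mathbb R^{N/2}$ take differences along SNP $i$. That is, $\partial_i$ is a tensor product of identity matrices with the row $(1,-1)$ in position $i$. The matrices $\partial_i\Xi/\sqrt N$ and $\partial_i\partial_j\Xi/\sqrt N$, for $i\ne j$, satisfy the assumptions of Theorem 2 for $m-1$ and $m-2$ SNPs, if $c=4c_0/9$. Its conclusion holds for all of them with probability at least $1-2^{-m}$. Assume that it does.

Let $Q$ be PSD with range in $\mathrm{range}(\Xi)$, and let $Q'$ be PSD with $\Pi(Q')=\Pi(Q)$. The map $Y\mapsto\partial_i^TY\partial_i$ sends the space $\mathcal L$ for $m-1$ SNPs into the space $\mathcal L$ for $m$ SNPs. So $\partial_iQ'\partial_i^T$ and $\partial_iQ\partial_i^T$ have the same projection, and by rigidity they are equal.

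Consequently, each $v\in\mathrm{range}(Q')$ satisfies $\partial_iv=\partial_i\Xi x_i$ for some $x_i\in\mathbb R^r$. Then $\partial_i\partial_j\Xi(x_i-x_j)=0$, so all the $x_i$ equal one vector $x$. Every $\partial_i$ annihilates $v-\Xi x$, which is therefore constant. We can thus write
$$Q'-Q=\Xi B\,\Xi^T+u\mathbf 1^T+\mathbf 1u^T$$
with $B$ symmetric. Since $\partial_1(Q'-Q)\partial_1^T=0$ and $\partial_1\Xi$ has rank $r$, we get $B=0$. The equation $\Pi(Q'-Q)=0$ now says that the polynomial $2u(z)\prod_i(1+z_i)$ vanishes. Hence $u=0$ and $Q$ is rigid. Consistency follows from Lemma 1. □

## 3 Constructing a Certificate

To prove Theorem 2 we construct a PSD matrix in $\mathcal L$ whose kernel is $\mathrm{range}(U)$. We first define a class of matrices on which $\Pi$ behaves predictably. We then show that Lipschitz functions of $U$ which respect its symmetries belong to this class. Finally we apply this to each step of an iteration that converges to the certificate. Throughout Sections 3 and 4, $m$ is large and $\alpha=r/R\le1$.

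### 3.1 Regular Matrices

Let $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$. Let $\mathcal P$ be the set of $m$-fold tensor products of $I,X,Z,XZ$. These are signed permutation matrices. They commute up to sign, satisfy $P^T=\pm P$, and form an orthogonal basis of $\mathbb R^{N\times N}$.

Give the four factors the values $1,\frac13,\frac13,-\frac13$, and let $\varphi_P$ be the product of the values of the factors of $P$. Then
$$\Psi(H):=\kappa^{-1}\Pi(H)=\sum_{P\in\mathcal P}\varphi_P\,PHP^T.$$
For $m=1$ this is checked on $H=I,X,Z,XZ$, and the general case is its tensor power.

Let $\mathcal S\subset\mathcal P$ consist of the products with at most $8\log_3m$ factors other than $I$. Then $b:=|\mathcal S|=2^{o(m)}$, and $|\varphi_P|\le m^{-8}$ outside $\mathcal S$. Write $\Psi=\Psi_0+\Psi_1$, where
$$\Psi_0(H)=\sum_{P\in\mathcal S}\varphi_P\,P(H+H^T)P^T.$$
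All three maps take the same value at $H$ and $H^T$, and $\|\Psi_1\|\le\kappa^{-1}+2b\le2/\kappa$.

For $F\in\mathbb R^{N\times r}$, put $s(F)=\|F\|_F/\sqrt r$, and let $S(F)$ be the $N\times br$ matrix with blocks $PF$, $P\in\mathcal S$. Define three bilinear maps, the last of which takes values in operators on $\mathbb R^{N\times r}$:
$$T_0(F,F')=b\,S(F)^TS(F'),\qquad T_1(F,F')=\Psi_1(FF'^T),\qquad T_2(F,F')\Lambda=\Psi_1(\Lambda F^T)F'.$$
Also define $M_F:\mathbb R^{N\times r}\to\mathcal L$ by $M_F\Lambda=\kappa^{-1/2}\Pi(\Lambda F^T)$. It satisfies
$$M_F\Lambda=M_\Lambda F,\qquad M_{F'}^*M_F\Lambda=\Psi(\Lambda F^T)F'.$$

**Definition 4.** *The matrix $F$ is **$\varepsilon$-regular** if $T_0(F,F)-b\,s(F)^2I$, $T_1(F,F)$ and $T_2(F,F)$ all have norm at most $\varepsilon$.*

**Lemma 2.** *Let $F$ be $\varepsilon$-regular and put $s=s(F)$. For $\Lambda\in\mathbb R^{N\times r}$, put $\Gamma_P=\Lambda^TPF$. Then*
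$$\sum_{P\in\mathcal S}\|\Gamma_P\|_F^2\le(s^2+\varepsilon)\|\Lambda\|_F^2,\tag{1}$$
$$\Big|\,\|M_F\Lambda\|_F^2-s^2\|\Lambda\|_F^2-\sum_{P\in\mathcal S}\pm\varphi_P\,\mathrm{tr}(\Gamma_P^2)\Big|\le2\varepsilon\|\Lambda\|_F^2,\tag{2}$$
*where the sign is the one in $P^T=\pm P$. Moreover,*
$$\|F\|^2,\ \ \|M_F\|^2,\ \ \|\Psi(FF^T)\|\ \le\ 3(s^2+\varepsilon).\tag{3}$$

**Proof:** We have $\|S(F)\|^2\le s^2+\varepsilon$. This gives (1), the bound on $\|F\|$, and $\|\Psi_0(FF^T)\|\le2(s^2+\varepsilon)$, from which the last bound in (3) follows. Next,
$$\|M_F\Lambda\|_F^2=\sum_{P\in\mathcal S}\varphi_P\,\mathrm{tr}(\Lambda^TP\Lambda\,F^TP^TF)+\sum_{P\in\mathcal S}\pm\varphi_P\,\mathrm{tr}(\Gamma_P^2)+\Lambda\bullet T_2(F,F)\Lambda.$$
The matrix $F^TP^TF$ is within $\varepsilon/b$ of $s^2I$ if $P=I$, and within $\varepsilon/b$ of zero otherwise. This proves (2). The bound on $\|M_F\|$ follows from (1), (2) and $|\mathrm{tr}(\Gamma^2)|\le\|\Gamma\|_F^2$. □

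### 3.2 Lipschitz Functions of $U$ Are Regular

Let $G,G'$ be independent $N\times r$ matrices with i.i.d. centered Gaussian entries of variance $1/N$. The following estimate is proved in Section 4.

**Lemma 3.** *For $j=0,1,2$ we have $\mathbb E\|T_j(G,G')\|\le C(\alpha^{1/4}+m^{-2})$.*

Consider the finite group of maps $U\mapsto PUO$, where $P\in\mathcal P$ and $O$ is a signed permutation matrix. It preserves the law of $U$ and the set of $\varepsilon$-regular matrices. The words *invariant* and *equivariant* refer to this group. Under the assumptions of Theorem 2,
$$\delta:=\beta^2(\alpha^{1/4}+m^{-2})\le c_0^{1/4}+m^{-1/2}.$$

**Lemma 4.** *Let $\mathcal G\subset\mathbb R^{N\times r}$ be closed and invariant. Let $F:\mathcal G\to\mathbb R^{N\times r}$ be equivariant and $\ell$-Lipschitz, with $\ell\ge1$ and $\|F\|\le m$ on $\mathcal G$. The probability that $U\in\mathcal G$ and $F(U)$ is not $C\ell^2\delta$-regular is at most $16^{-m}$.*

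**Proof:** Extend $F$ to the whole space by Kirszbraun's theorem. Average the extension over the group to make it equivariant, and compose it with the nearest point projection onto $\{\|F\|\le m\}$. These steps preserve the Lipschitz bound and the values on $\mathcal G$. We now regard $F=F(U)$ as an $(\ell\beta/\sqrt N)$-Lipschitz function of a standard Gaussian vector $\gamma$.

*Means.* The law of $F$ is invariant. Changing signs of columns shows that $\mathbb EF=0$ and that distinct columns are uncorrelated. The columns have a common covariance matrix. It commutes with all of $\mathcal P$, so it equals $s_0^2I/N$ for some $s_0\ge0$, and Fact 1 gives $s_0\le\ell\beta$. By bilinearity, $\mathbb ET_j(F,F)=s_0^2\,\mathbb ET_j(G,G)$. Using $\mathbb E\,G^TPG=(\mathrm{tr}P/N)I$ and $\mathbb E\,GB^TG=B/N$, we find
$$\mathbb ET_0(G,G)=bI,\qquad\mathbb ET_1(G,G)=\frac rN\Psi_1(I),\qquad\mathbb ET_2(G,G)\Lambda=-\frac1N\sum_{P\in\mathcal S}\varphi_PP^2\Lambda.$$
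The last two have norms at most $2\alpha$ and $b/N$. So $\mathbb ET_1(F,F)$ and $\mathbb ET_2(F,F)$ have norm $O(\ell^2\delta)$.

*Expected deviations.* Let $J$ be the Jacobian of $F$ at $\gamma$, and let $\gamma'$ be an independent copy of $\gamma$. Given $\gamma$, the matrix $J\gamma'$ is centered Gaussian, with covariance at most that of $\ell\beta G'$. By Jensen's inequality, replacing $J\gamma'$ by $\ell\beta G'$ cannot decrease the expectation of a seminorm. Pisier's inequality (Fact 1) therefore gives
$$\mathbb E\|T_j(F,F)-\mathbb ET_j(F,F)\|\le\frac\pi2\ell\beta\,\big(\mathbb E\|T_j(F,G')\|+\mathbb E\|T_j(G',F)\|\big).$$
Given $G'$, both matrices on the right are linear in $F$ and have mean zero. Applying the same argument to them bounds the right side by $\frac{\pi^2}2\ell^2\beta^2\,\mathbb E\|T_j(G,G')\|$. By Lemma 3 this is $O(\ell^2\delta)$.

*Concentration.* Both $\|T_j(F,F')\|$ and $\|T_j(F',F)\|$ are at most $(2/\kappa)\|F\|\|F'\|_F$. So the norm of the deviation is a Lipschitz function of $\gamma$, with constant
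$$\frac{4m\ell\beta}{\kappa\sqrt N}=4m\ell\beta\,(8/9)^{m/2}.$$
Since $\ell^2\delta\ge\ell\beta m^{-2}$, it exceeds its mean by $\ell^2\delta$ with probability at most $\exp(-(9/8)^m/(32m^6))\le16^{-m}/3$.

Finally, taking the trace shows that $b\,|s(F)^2-s_0^2|\le\|T_0(F,F)-bs_0^2I\|$. We may therefore replace $s_0$ by $s(F)$ at the cost of a factor of two. □

### 3.3 The Iteration

**Proof:** [Theorem 2] We fix a small absolute constant $\varepsilon$, and then choose $c_0$ small in terms of $\varepsilon$. The implied constants below depend on neither choice.

Let $\mathcal G_0$ be the set of $\varepsilon$-regular $U$ with $|s(U)^2-1|\le\varepsilon$. We have $\mathbb E\|U\|_F^2=r$, and Fact 1 gives $\mathbb E\|U\|\le\frac\pi2\beta\,\mathbb E\|G\|\le\pi\beta$. Both norms are $(\beta/\sqrt N)$-Lipschitz in $\gamma$. Gaussian concentration, together with Lemma 4 for the identity map on $\{\|U\|\le m\}$, shows that $\Pr[U\notin\mathcal G_0]\le3\cdot16^{-m}$.

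*A linear system.* Define a self-adjoint operator by
$$K_U\Lambda=\Psi(\Lambda U^T)U+U(U^T\Lambda-\Lambda^TU).$$
In the notation of Lemma 2,
$$\Lambda\bullet K_U\Lambda=\|M_U\Lambda\|_F^2+\|\Gamma_I\|_F^2-\mathrm{tr}(\Gamma_I^2).$$
The last term cancels the term $P=I$ in (2), and every other term has $|\varphi_P|\le1/3$. By (1), for $U\in\mathcal G_0$ the spectrum of $K_U$ lies in $[\frac23-O(\varepsilon),\,2+O(\varepsilon)]\subset[\frac12,3]$.

We solve $K_U\Lambda=U$ by the iteration
$$\Lambda_0=U/2,\qquad\Lambda_{t+1}=\Lambda_t+\tfrac13(U-K_U\Lambda_t).$$
Each $\Lambda_t$ is an equivariant polynomial function of $U$. On $\mathcal G_0$ we have
$$\Big\|\tfrac12\Psi(UU^T)-\sum_{P\in\mathcal S}\varphi_P\,PUU^TP^T\Big\|\le\varepsilon,\qquad\|S(U)^TS(U)-I\|\le2\varepsilon.\tag{4}$$
It follows that $U-K_U\Lambda_0=U-\frac12\Psi(UU^T)U$ has operator norm $O(\varepsilon)$, and hence Frobenius norm $O(\varepsilon\sqrt r)$. Each step multiplies the Frobenius norm of the residual by at most $5/6$. Thus $\Delta_t=\Lambda_t-U/2$ satisfies $s(\Delta_t)=O(\varepsilon)$ for all $t$.

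*The iterates stay regular.* Let $\mathcal G_t$ be the set of $U\in\mathcal G_0$ for which both matrices $F_\pm=\varepsilon U\pm\Delta_j$ are $\varepsilon^2$-regular for every $1\le j\le t$. This set is closed and invariant. We have $s(F_\pm)=O(\varepsilon)$, and
$$2\Delta_j=F_+-F_-,\qquad4\varepsilon\,\Psi(\Delta_jU^T)=\Psi(F_+F_+^T)-\Psi(F_-F_-^T).$$
So (3) gives, on $\mathcal G_t$,
$$\|\Delta_t\|,\ \ \|M_{\Delta_t}\|,\ \ \|\Psi(\Delta_tU^T)\|\ =\ O(\varepsilon).\tag{5}$$
In particular $\|\Lambda_t\|$, $\|M_{\Lambda_t}\|$ and $\|\Psi(\Lambda_tU^T)\|$ are $O(1)$ on $\mathcal G_t$, and therefore so is $\|\Lambda_{t+1}\|$.

Let $U,U'\in\mathcal G_t$, and put $D=U-U'$ and $\Lambda'=\Lambda_t(U')$. Then
$$\Psi(\Lambda'U^T)U-\Psi(\Lambda'U'^T)U'=M_U^*M_{\Lambda'}D+\Psi(\Lambda'U'^T)D.$$
The remaining terms of $(K_U-K_{U'})\Lambda'$ are products of $D$ or $D^T$ with matrices of bounded operator norm. Hence $\|(K_U-K_{U'})\Lambda'\|_F\le C\|D\|_F$. Also,
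$$\Lambda_{t+1}(U)-\Lambda_{t+1}(U')=(I-\tfrac13K_U)\big(\Lambda_t(U)-\Lambda'\big)+\tfrac13\big(D-(K_U-K_{U'})\Lambda'\big).$$
So if $\Lambda_t$ is $\ell_t$-Lipschitz on $\mathcal G_t$, then $\Lambda_{t+1}$ is $(\frac56\ell_t+C)$-Lipschitz on $\mathcal G_t\supset\mathcal G_{t+1}$. By induction, all these Lipschitz constants are bounded by one absolute constant.

We may therefore apply Lemma 4 to $\varepsilon U\pm\Delta_{t+1}$ on $\mathcal G_t$, with $\ell=O(1)$. For small $c_0$ and large $m$ we have $C\ell^2\delta\le\varepsilon^2$, and so $\Pr[U\in\mathcal G_t\setminus\mathcal G_{t+1}]\le2\cdot16^{-m}$. Thus $U\in\mathcal G_{10m}$ with probability at least $1-8^{-m}$. Fix such a $U$. By (4) it has rank $r$.

*The certificate.* Put $\Lambda=K_U^{-1}U$ and $W=\Psi(\Lambda U^T)\in\mathcal L$. Then
$$\|W-\Psi(\Lambda_{10m}U^T)\|\le C\kappa^{-1}\sqrt R\,(5/6)^{10m}\le\varepsilon.$$
By (4) and (5), $W$ is within $O(\varepsilon)$ of $\sum_{P\in\mathcal S}\varphi_PPUU^TP^T$. The term $P=I$ vanishes on the orthogonal complement of $\mathrm{range}(U)$. Every unit vector $v$ in that complement therefore satisfies
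$$v^TWv\le\tfrac13\|S(U)\|^2+O(\varepsilon)<1.$$

Next, $WU+UA=U$, where $A=U^T\Lambda-\Lambda^TU$ is antisymmetric. Let $B=U^TU$, which is positive definite. The matrix $BA=B-U^TWU$ is symmetric, so $BA+AB=0$. In an eigenbasis of $B$ this forces $A=0$. Hence $WU=U$, and $Y=I-W\in\mathcal L$ is PSD with kernel $\mathrm{range}(U)$.

*Rigidity.* Let $Q,Q'$ be PSD, with $\mathrm{range}(Q)\subset\mathrm{range}(U)$ and $\Pi(Q')=\Pi(Q)$. Then $Y\bullet Q'=Y\bullet Q=0$, so the range of $Q'$ lies in $\mathrm{range}(U)$ too. Write $Q'-Q=UHU^T$ with $H$ symmetric. Since $\Pi(UHU^T)=0$,
$$K_U(UH)=U(BH-HB).$$
The right side has Frobenius norm $O(\varepsilon)\|H\|_F$, because $\|B-I\|\le2\varepsilon$. The left side has Frobenius norm at least $\frac14\|H\|_F$. So $H=0$. □

## 4 The Gaussian Estimates

It remains to prove Lemma 3. We first bound $\|M_G\|$ by a constant, and then use interpolation to obtain a bound on $T_2$ that tends to zero with $\alpha$.

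### 4.1 A Genus Expansion

**Lemma 5.** *If $r\le R$, then $\mathbb E\|M_G\|^{2m}\le C^m$.*

**Proof:** We bound $\mathbb E\,\mathrm{tr}(M_GM_G^*)^q$ for $q=m$, keeping separate letters for the exponent and the number of SNPs. Let $g_a$ be the columns of $G$. Let each $B_j$ run over an orthonormal basis of $\mathcal L$, with $B_{q+1}=B_1$. Then
$$\mathrm{tr}(M_GM_G^*)^q=\kappa^{-q}\sum_{B_1,\dots,B_q}\ \prod_{j=1}^q\ \sum_{a=1}^r g_a^TB_jB_{j+1}g_a.$$

*The expansion.* By Wick's formula, the expectation is a sum over pairings $\pi$ of the $2q$ Gaussian vectors. A pairing joins the words $B_jB_{j+1}$, some of them reversed, into $V=V(\pi)$ cyclic words. It contributes $r^VN^{-q}$ times the product of their traces.

Regard each cyclic word as a disc with its letters around the boundary, and join the two occurrences of each $B_j$ by a band. The underlying graph is connected, because $B_j$ and $B_{j+1}$ meet at a disc. Its cycle rank is $d=q-V+1$.

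The sum over the basis is evaluated by
$$\sum_BB_{xy}B_{x'y'}=\prod_{i=1}^m\tfrac12\big(\delta_{x_ix_i'}\delta_{y_iy_i'}+\delta_{x_iy_i'}\delta_{y_ix_i'}\big).$$
At each SNP, the two terms are the two ways of gluing a band. A choice $\tau\in\{0,1\}^q$ of gluings gives a surface, with one free binary index for each boundary component. By Euler's formula there are $d+1-e(\pi,\tau)$ such components, where $e(\pi,\tau)$ is the Euler genus. Put
$$t(\pi)=(4/3)^d\,\mathbb E_\tau2^{-e(\pi,\tau)},$$
with $\tau$ uniform. Each SNP contributes the factor $2(3/2)^d\,t(\pi)$, and so
$$\mathbb E\,\mathrm{tr}(M_GM_G^*)^q=3^m\sum_\pi\alpha^{V(\pi)}\,t(\pi)^m.\tag{6}$$

*Decay with the genus.* Let $e(\pi)=\min_\tau e(\pi,\tau)$. We claim that
$$t(\pi)\le(7/9)^{e(\pi)/5}.\tag{7}$$
Fix a spanning tree and condition on the gluings of its bands. These bands and the discs form one disc, to which $d$ further bands are attached. Let $\Omega$ be their interlacement matrix over $\mathbb F_2$. By Fact 3, $e(\pi,\tau)=\mathrm{rank}(\Omega+D)$ for a uniformly random diagonal matrix $D$. Counting kernel vectors gives
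$$(4/3)^d\,\mathbb E_D2^{-\mathrm{rank}(\Omega+D)}=(2/3)^d\sum_{x\in\mathbb F_2^d}\Pr_D[(\Omega+D)x=0]=\Pr_x\big[(\Omega x)_i=0\text{ whenever }x_i=0\big].$$
In the last expression the $x_i$ are independent and equal to 1 with probability $1/3$.

Let $\Omega[I,J]$ be a largest nonsingular submatrix with $I\cap J=\emptyset$, and let $k=|I|=|J|$. Condition on the coordinates of $x$ outside $J$. If $k'$ indices $i\in I$ have $x_i=0$, they impose $k'$ linearly independent equations on the coordinates in $J$. These hold with probability at most $(2/3)^{k'}$. The displayed probability is therefore at most $(\frac13+\frac23\cdot\frac23)^k=(7/9)^k$.

By the maximality of $k$, all distinct $i,j\notin I\cup J$ satisfy
$$\Omega_{ij}=\Omega[i,J]\,\Omega[I,J]^{-1}\,\Omega[I,j].$$
Choose $D_{ii}$ by the same formula with $j=i$. The principal submatrix of $\Omega+D$ outside $I\cup J$ then has rank at most $k$. Restoring $2k$ rows and $2k$ columns gives rank at most $5k$. So $k\ge e(\pi)/5$ for every gluing of the tree, and (7) follows.

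*Counting pairings.* For large $m$ we have $(7/9)^{m/5}\le1/q$. By (7), $t(\pi)^m\le\sum_\tau q^{-e(\pi,\tau)}$. To sum this over $\pi$, repeat the expansion with a single site of dimension $q$. That is, let $G_0$ be a $q\times q$ Gaussian matrix with entries of variance $1/q$. Let $\mathcal M$ send a symmetric $q\times q$ matrix $Y$ to the symmetric part of $YG_0G_0^T$. Each disc and each boundary component now contributes a factor $q$, and hence
$$2^{-q}q^2\sum_{\pi,\tau}q^{-e(\pi,\tau)}=\mathbb E\,\mathrm{tr}\,\mathcal M^q\le q^2\,\mathbb E\|G_0\|^{2q}\le q^2C^q.$$
Thus $\sum_\pi t(\pi)^m\le C^m$. Since $\alpha\le1$, the lemma follows from (6). □

### 4.2 Proof of Lemma 3

**Proof:** Fact 4 gives $\mathbb E\|T_0(G,G')\|\le Cb^3\sqrt\kappa\le m^{-2}$.

For the other two maps we use Fact 2. The entries of $\Psi_1$ are
$$\theta_{ijkl}=\Psi_1(e_ke_l^T)_{ij}=\sum_{P\notin\mathcal S}\varphi_PP_{ik}P_{jl}-\sum_{P\in\mathcal S}\varphi_PP_{il}P_{jk},$$
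and they are symmetric in $k,l$. The flattenings of $\theta$ satisfy the following bounds.

1. The flattening $(ij\,|\,kl)$ has norm $\|\Psi_1\|\le2N/R$.
2. The flattening $(ik\,|\,jl)$ has norm at most $Nm^{-8}+b\le2Nm^{-8}$. Indeed, the nonzero eigenvalues of the first sum are the numbers $N\varphi_P$, and each term of the second is $\varphi_P$ times an orthogonal matrix. By symmetry the same bound holds for $(il\,|\,jk)$.
3. A flattening of one index against three has norm at most $2N/\sqrt R$. Indeed, by the orthogonality of $\mathcal P$, each of the two sums has a scalar $N\times N$ Gram matrix, with scalar at most $N\sum_P\varphi_P^2=N(4/3)^m$.

*The map $T_1$.* We have $T_1(G,G')_{ij}=\sum_{k,l,a}\theta_{ijkl}G_{ka}G'_{la}$. In terms of standard Gaussians indexed by $(k,a)$ and $(l,a')$, the coefficients are $\theta_{ijkl}\delta_{aa'}/N$. In a flattening, a Kronecker delta contributes a factor $\sqrt r$ if its two indices are on the same side, and 1 otherwise. The parameters of Fact 2 therefore satisfy $\sigma\le2\sqrt\alpha+2m^{-8}$ and $v\le2/\sqrt R$. This gives $\mathbb E\|T_1(G,G')\|\le C(\sqrt\alpha+m^{-8})$.

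*The map $T_2$.* Put $T=T_2(G,G')$. Its entry in row $(i,a')$ and column $(k,a)$ is $\sum_{j,l}\theta_{ijkl}G_{la}G'_{ja'}$. With $m$ fixed, let $f(r)=\mathbb E\,\mathrm{tr}(T^*T)^m$. This is a sum over $2m$ indices in $\{1,\dots,r\}$, and each term depends only on which indices coincide. So $f$ is a polynomial of degree at most $2m$, with $f(0)=0$. Write $f(r)=\sum_jc_j\alpha^j$. We bound $f$ on two ranges.

First let $r\le R$. Expanding $\Psi_0$ gives
$$\|T\|\le\|M_G\|\|M_{G'}\|+\sum_{P\in\mathcal S}\|G^TP^TG'\|+\|S(G)\|\|S(G')\|.$$
Fact 4, applied to the $b^2$ blocks of $S(G)^TS(G)-I$, shows that $\|S(G)\|$ is $O(1)$ in $L^{2m}$. By Lemma 5, Fact 4 and independence, the same holds for $\|T\|$. Since $T$ acts on a space of dimension at most $3^m$, we get $f(r)\le C^m$.

Next let $r\le Rm^{-16}$. The four flattenings that define $\sigma$ for $T$ split the indices of $\theta$ as $(ij\,|\,kl)$, $(il\,|\,jk)$, $(ijl\,|\,k)$ and $(i\,|\,jkl)$. Their norms are at most $2\alpha$, $2m^{-8}$, $2\sqrt\alpha$ and $2\sqrt\alpha$, so $\sigma\le2m^{-8}$. By Fact 2, $\|T\|$ is $O(m^{-6})$ in $L^{2m}$, and $f(r)\le C^mm^{-12m}$.

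Suppose a polynomial of degree at most $d$ is bounded in absolute value by $B$ at $0,\frac1d,\dots,1$. By Lagrange's formula its coefficients are at most
$$B\sum_{j=0}^d\frac{(2d)^d}{j!\,(d-j)!}\le(4e)^dB$$
in absolute value. We apply this with $d=2m$ in each of the two ranges, using equally spaced integers that start at zero and span at least half of the range. The result is
$$|c_j|\le C^m\qquad\text{and}\qquad|c_j|\le C^mm^{16j-12m}.$$
Use the first bound for $j>m/2$ and the second for $j\le m/2$. For all $r\le R$ this gives $f(r)\le C^m(\alpha^{m/2}+m^{-4m})$. Hence
$$\mathbb E\|T\|\le f(r)^{1/(2m)}\le C(\alpha^{1/4}+m^{-2}).\qquad\Box$$

## 5 Lower Bounds

We now show that Theorem 1 cannot be improved by more than a constant factor when $\xi$ is fixed and has a density. For $m\ge2$, let $r^*$ be the least $r$ such that
$$rN-\binom r2>3^m.$$
The inequality holds at $r=N$, and $r^*=(1+o(1))(3/2)^m$. Counting parameters shows that the pair matrix is generically not identifiable when $r\ge r^*$. The haplotype frequencies are only $N$ numbers, however, so a further argument is needed to show that they are lost as well.

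**Theorem 3.** *Let $m\ge2$ and $r\ge r^*$, and fix positive proportions $w_a$. Consider any estimator based on unphased genotypes, which may depend on $r$ and the $w_a$. The set of $(p_1,\dots,p_r)$ for which it converges in probability to $\sum_aw_ap_a$ has Lebesgue measure zero. In particular, this set has probability zero under Definition 3 whenever $\xi$ has a density.*

**Proof:** For $V\in\mathbb R^{N\times r}$, let $f(V)=\Pi(VV^T)$ and $y(V)=VV^T\mathbf 1$. Let $\mathcal T_V$ be the space of matrices $VE^T+EV^T$, $E\in\mathbb R^{N\times r}$. Let $\mathcal O$ be the set on which $V$, the Jacobian of $f$, and the Jacobian of $(f,y)$ all attain their maximal ranks. Its complement is a proper algebraic set. On $\mathcal O$ we have $\dim\mathcal T_V=\rho N-\binom\rho2>3^m$, where $\rho=\min(r,N)$.

Consider the property
$$H\in\mathcal T_V\ \text{ and }\ \Pi(H)=0\quad\Longrightarrow\quad H\mathbf 1=0.\tag{8}$$
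It says that the two Jacobians have equal rank, so it holds either everywhere on $\mathcal O$ or nowhere on $\mathcal O$. Suppose it holds everywhere. Choose $V$ such that $DV\in\mathcal O$ for each of the $N$ diagonal matrices $D\in\mathcal P$. By the dimension count, there is a nonzero $H\in\mathcal T_V$ with $\Pi(H)=0$. Then $DHD\in\mathcal T_{DV}$ and $\Pi(DHD)=0$, so (8) gives $HD\mathbf 1=0$. The vectors $D\mathbf 1$ are the characters of the cube and form a basis. This forces $H=0$, a contradiction. So (8) fails throughout $\mathcal O$.

A population corresponds to the matrix $V$ with columns $\sqrt{w_a}\,p_a$. These matrices form a full-dimensional subset of the affine space $\mathcal A=\{V:V^T\mathbf 1=\omega\}$, where $\omega_a=\sqrt{w_a}$. The set $\mathcal O$ is preserved by nonzero scaling and by right multiplication by orthogonal matrices. It therefore meets $\mathcal A$, and so contains almost every point of $\mathcal A$.

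At $V\in\mathcal O\cap\mathcal A$, choose $E$ such that $H=VE^T+EV^T$ violates (8). Since $\mathbf 1\mathbf 1^T\in\mathcal L$, the vector $E^T\mathbf 1$ is orthogonal to $\omega$. So there is an antisymmetric $A$ with $A^T\omega=-E^T\mathbf 1$. Replacing $E$ by $E+VA$ leaves $H$ unchanged and makes $E$ tangent to $\mathcal A$.

Near almost every such $V$, the restriction of $f$ to $\mathcal A$ has constant rank. The constant rank theorem gives a coordinate box around $V$ in which $f$ is independent of the first coordinate, and the first coordinate direction at $V$ is $E$. If the box is small, some entry of $y$ is strictly monotone in that coordinate.

Along each segment in the first coordinate direction, the genotype distribution is thus fixed while the haplotype frequencies are all different. The estimator is consistent at no more than one point of the segment. The set on which it is consistent is Borel, so it is null in the box by Fubini's theorem. Countably many boxes cover almost all of $\mathcal A$. □

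The guarantee of [10] for $r=1$ holds for every distribution. The next example, an instance of the classical two-square identity, shows that this is impossible for $r=2$.

**Claim 1.** *For every $m\ge2$ there are two stratified populations with $r=2$ that have the same genotype distribution and different haplotype frequencies.*

**Proof:** Let $m=2$, and order the haplotypes as $00,01,10,11$. Mix $(1,1,1,0)/3$ and $(0,1,1,2)/4$ in proportions $9/25$ and $16/25$. Alternatively, mix $(1,2,0,2)/5$ and $(1,0,2,2)/5$ equally. The pair matrices are
$$\frac1{25}\begin{pmatrix}1&1&1&0\\1&2&2&2\\1&2&2&2\\0&2&2&4\end{pmatrix}\qquad\text{and}\qquad\frac1{25}\begin{pmatrix}1&1&1&2\\1&2&0&2\\1&0&2&2\\2&2&2&4\end{pmatrix}.$$
They differ only on the antidiagonal, which corresponds to the double heterozygote, and their antidiagonal sums agree. Their row sums are $(3,7,7,8)/25$ and $(5,5,5,10)/25$. For larger $m$, append independent uniform alleles to every haplotype. □

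Finally, the exact likelihood has no guarantee comparable to Theorem 1.

**Claim 2.** *Let $m\ge2$ and $r\ge2$, and fix positive proportions. For almost every $(p_1,\dots,p_r)$, maximizing the Hardy-Weinberg likelihood $\prod_ip^TA^{g_i}p$ is inconsistent for $\bar p=\sum_aw_ap_a$.*

**Proof:** We may assume that $\bar p$ is positive. If the maximizers converge to $\bar p$, then $\bar p$ maximizes the limiting log-likelihood $\sum_g(A^g\bullet Q)\log(p^TA^gp)$ on the simplex. The first order conditions are
$$\sum_g\big(A^g\bullet(Q-\bar p\bar p^T)\big)\,\frac{(A^g\bar p)_h}{\bar p^TA^g\bar p}=0\qquad\text{for all }h.$$
The left side is a rational function of $p_1,\dots,p_r$, so it suffices to find one point where it is nonzero.

Let $v(h)=(-1)^{h_1}+(-1)^{h_2}$ and $p_a=(\mathbf 1+x_av)/N$, where the $x_a$ are small, not all zero, and satisfy $\sum_aw_ax_a=0$. Then $\bar p$ is uniform, and $Q-\bar p\bar p^T$ is a positive multiple of $vv^T$. The left side is a positive multiple of
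$$\frac1N\sum_{h'}\mathbb E\big[v(\eta)v(\eta')\ \big|\ \eta+\eta'=h+h'\big],$$
where $\eta,\eta'$ are independent uniform haplotypes. Expand $v(\eta)v(\eta')$. The two terms that involve a single SNP average to zero over $h'$. Each cross term has conditional mean $(-1)^{h_1+h_2}$ if both SNPs are homozygous, and zero otherwise. The total is $\frac12(-1)^{h_1+h_2}\ne0$. □

## A Useful Facts

**Fact 1 (Gaussian inequalities [12, 14]).** *Let $\gamma,\gamma'$ be independent standard Gaussian vectors. A real $K$-Lipschitz function of $\gamma$ has variance at most $K^2$, and exceeds its mean by $t$ with probability at most $e^{-t^2/(2K^2)}$. A Lipschitz map $f$ into a finite-dimensional normed space satisfies*
$$\mathbb E\|f(\gamma)-\mathbb Ef(\gamma)\|\le\frac\pi2\,\mathbb E\|Df(\gamma)\gamma'\|.$$

**Fact 2 (Matrix chaos [3, Theorems 2.4 and 2.5], [12, Section 3.2]).** *Let $T_{xy}=\sum_{u,u'}A_{uu'xy}\gamma_u\gamma'_{u'}$, where each index takes at most $d\ge2$ values. A flattening of $A$ is the matrix obtained by dividing its indices into row indices and column indices. Let $\sigma$ be the largest norm of a flattening with $x$ and $y$ on opposite sides. Let $v$ be the largest norm of a flattening with $x$ and $y$ on the same side and at least one index on the other. Then*
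$$\mathbb E\|T\|\le C\sigma\log d,\qquad\mathbb E\|T\|\le C(\sigma+v\log^2d).$$
*Moreover, $(\mathbb E\|T\|^q)^{1/q}\le Cq\,\mathbb E\|T\|$ for all $q\ge1$.*

**Fact 3 (Mohar [13]).** *Attach $d$ bands to the boundary of a disc. For $i\ne j$, let $\Omega_{ij}=1$ if the ends of bands $i$ and $j$ alternate around the disc, and let all other entries of $\Omega$ be zero. Let $D$ be diagonal, with $D_{ii}=1$ exactly when band $i$ is twisted. Then the surface has Euler genus $e=\mathrm{rank}_{\mathbb F_2}(\Omega+D)$, and it has $d+1-e$ boundary components.*

**Fact 4.** *Let $r\le R$ and let $P$ be an orthogonal $N\times N$ matrix. Then $\|G^TPG'\|$ and $\|G^TPG-(\mathrm{tr}P/N)I\|$ are $O(\sqrt\kappa)$ in $L^{2m}$.*

**Proof:** Let $H$ be either matrix, and let $x,y\in\mathbb R^r$ be unit vectors. Then $x^THy$ is a centered quadratic form in standard Gaussians. Its coefficient matrix has Frobenius norm at most $N^{-1/2}$ and operator norm at most $N^{-1}$. The Hanson-Wright inequality [15] gives $\Pr[|x^THy|>t]\le2\exp(-N\min(t^2,t)/C)$. A union bound over pairs from a $\frac14$-net of size $9^r$, followed by integration of the tail, bounds the $L^{2m}$ norm of $\|H\|$ by $C\sqrt{(r+m)/N}=O(\sqrt\kappa)$. □
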